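# A Short Proof of the Generalization Bound for Domain Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Ben-David, Blitzer, Crammer, and Pereira bound the *target* error of a classifier by its *source* training error, a sampling term, a distance between the domains, and the best joint error. How much machinery does such a bound need? As printed, the theorem is false, even for linear classifiers in the plane: its distance must be measured on the sets where two hypotheses disagree, as it is in later work. We prove the corrected theorem from first principles, with the original constants. Our version implies the printed one for every hypothesis class, representation, and pair of domains for which the printed one is valid. The proof multiplies out a product of linear factors and observes that all nonconstant terms have mean zero. This cancellation replaces the symmetrization lemma, the random signs, and the Hoeffding bound of the usual argument.

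## 1 Introduction

A classifier is often trained in one place and used in another. A model fitted to the records of one hospital (the *source* domain) may be applied to the patients of a second (the *target* domain). We hope that it will do well if it fits its training data, if the two populations look alike, and if some single rule suits both.

Ben-David et al. [1] express this hope as a generalization bound. Their proof has two parts. A few triangle inequalities compare the target error with the true source error. A citation of Vapnik-Chervonenkis theory [15] then compares the true source error with the training error. Nearly all of the work is in the cited result, so that is the part a simpler proof has to improve.

The first part also contains an error, and **Theorem 1 of [1] cannot be proved as printed**. It applies a distance defined on the hypothesis class $\mathcal H$ to a symmetric difference of two hypotheses, which need not lie in $\mathcal H$. Later versions of the bound [2, 3] avoid this by using the $\mathcal H\Delta\mathcal H$-distance. We prove the theorem with a one-sided form of that distance, which is never larger, and we show that no smaller term can take its place.

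Our main contribution is to the second part. The standard proofs introduce a second sample at the cost of one estimate, shuffle the two samples at random, and control the shuffle with another estimate. We use a product of linear factors, for which the second sample enters by an identity and the expectation can be computed exactly. The only tail inequality we need is Markov's, and no result from learning theory is assumed.

Section 2 fixes notation, and section 3 proves the bounds. Section 4 gives the counterexample and determines when the printed theorem holds. We compare the argument with earlier proofs in section 5 and conclude in section 6.

## 2 Background and Problem Setup

A representation $\mathcal R:\mathcal X\to\mathcal Z$ maps instances to features, and $\mathcal H$ is a class of functions $\mathcal Z\to\{0,1\}$ of VC-dimension $d\ge1$. As is customary, we assume that the events defined below by quantifying over $\mathcal H$ are measurable. This is automatic for a countable class of measurable functions. Logarithms are natural, and $0<\delta<1$.

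For a class $\mathcal F$ of binary functions, let $N_{\mathcal F}(n)$ be the largest number of patterns in $\{0,1\}^n$ that $\mathcal F$ produces on $n$ points. The Sauer-Shelah bound [11, 13, 15] says that

$$
N_{\mathcal H}(n)\le\sum_{j\le d}\binom nj,\qquad\text{and hence}\qquad N_{\mathcal H}(n)\le\Big(\frac{en}{d}\Big)^d\ \text{ for } n\ge d. \tag{1}
$$

For completeness we recall the proof, in the form due to Pajor [8]. A set $A\subseteq\{0,1\}^n$ *shatters* a set of coordinates if it shows every pattern on them. We claim that $A$ shatters at least $|A|$ sets. This is clear if $|A|\le1$. Otherwise split $A$ into nonempty parts $A_0,A_1$ according to some coordinate $i$. A set shattered by either part omits $i$ and is shattered by $A$. If both parts shatter it, then $A$ also shatters its union with $\{i\}$. By induction, $A$ shatters at least $|A_0|+|A_1|$ sets. The patterns of $\mathcal H$ shatter only sets of size at most $d$, which gives the first inequality. The second follows from $(d/n)^d\sum_{j\le d}\binom nj\le(1+d/n)^n\le e^d$.

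### 2.1 Domain Adaptation

Let $\mathcal D_S,\mathcal D_T$ be distributions on $\mathcal X$, with images $\tilde{\mathcal D}_S,\tilde{\mathcal D}_T$ under $\mathcal R$, and let $f:\mathcal X\to[0,1]$ be a labeling rule. A labeled source example $(\mathbf z,y)$ is obtained by drawing $\mathbf x\sim\mathcal D_S$, setting $\mathbf z=\mathcal R(\mathbf x)$, and taking $y=1$ with probability $f(\mathbf x)$ and $y=0$ otherwise. We write $\Pr_S$ for its distribution and $\Pr_T$ for the target analogue. Put

$$
\epsilon_S(h)=\Pr\nolimits_S[h(\mathbf z)\ne y],\qquad
\epsilon_T(h)=\Pr\nolimits_T[h(\mathbf z)\ne y],\qquad
\lambda=\inf_{g\in\mathcal H}\,[\epsilon_S(g)+\epsilon_T(g)].
$$

The training error on a labeled source sample is $\hat\epsilon_S(h)$. The proofs in section 3 apply to any two distributions on $\mathcal Z\times\{0,1\}$, so the labeling rules induced on $\mathcal Z$ by the two domains may differ.

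## 3 Generalization Bounds for Domain Adaptation

### 3.1 The distance between domains

The distance used in [1] is

$$
d_{\mathcal H}(\tilde{\mathcal D}_S,\tilde{\mathcal D}_T)=2\sup_{h\in\mathcal H}\big|\Pr\nolimits_T[h=1]-\Pr\nolimits_S[h=1]\big|.
$$

What the argument requires is the largest amount by which the disagreement of two hypotheses grows from source to target:

$$
\rho_{\mathcal H}(\tilde{\mathcal D}_S,\tilde{\mathcal D}_T)=\sup_{g,h\in\mathcal H}\big(\Pr\nolimits_T[h\ne g]-\Pr\nolimits_S[h\ne g]\big).
$$

Putting absolute values inside this supremum gives the term $\frac12d_{\mathcal H\Delta\mathcal H}$ of [2, 3]. Both theorems below therefore also hold with $\frac12d_{\mathcal H\Delta\mathcal H}$ in place of $\rho_{\mathcal H}$.

### 3.2 Bound on the target domain error

We assume $d\le2m$, where $m$ is the size of the labeled sample. Some such restriction is implicit in [1], because the quantity under the square root is negative when $d$ is large enough.

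**Theorem 1** *Fix $\mathcal R$ and $\mathcal H$, and draw $m$ independent labeled source examples. With probability at least $1-\delta$, all $h\in\mathcal H$ satisfy*

$$
\epsilon_T(h)\le\hat\epsilon_S(h)+\sqrt{\frac4m\Big(d\log\frac{2em}{d}+\log\frac4\delta\Big)}+\rho_{\mathcal H}(\tilde{\mathcal D}_S,\tilde{\mathcal D}_T)+\lambda .
$$

**Proof:** We begin as in [1, 2]. For $g,h\in\mathcal H$, add the triangle inequalities $\epsilon_T(h)\le\epsilon_T(g)+\Pr_T[h\ne g]$ and $\Pr_S[h\ne g]\le\epsilon_S(h)+\epsilon_S(g)$ to get

$$
\epsilon_T(h)\le\epsilon_S(h)+\big(\Pr\nolimits_T[h\ne g]-\Pr\nolimits_S[h\ne g]\big)+\epsilon_S(g)+\epsilon_T(g). \tag{2}
$$

Hence $\epsilon_T(h)\le\epsilon_S(h)+\rho_{\mathcal H}+\lambda$.

To pass to the training error, let $\mathcal F$ be any class of binary functions and let $\xi_1,\dots,\xi_m$ be i.i.d. Write $P\ell$ for the mean of $\ell\in\mathcal F$ and $\hat P\ell$ for its sample average. We show that for every $\eta>0$,

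$$
\Pr\big[\exists\ell\in\mathcal F:\ P\ell-\hat P\ell>\eta\big]\le N_{\mathcal F}(2m)\,e^{-m\eta^2/4}. \tag{3}
$$

Let $\xi'_1,\dots,\xi'_m$ be an independent copy of the sample, and let $\mathrm E'$ denote expectation over the copy. Let $V\subseteq\{-1,0,1\}^m$ be the set of distinct vectors $\big(\ell(\xi_i')-\ell(\xi_i)\big)_{i\le m}$ with $\ell\in\mathcal F$. For $|t|\le\frac12$ define the nonnegative random variable

$$
W=\mathrm E'\sum_{v\in V}\prod_{i=1}^m(1+tv_i)=\sum_{I\subseteq\{1,\dots,m\}}t^{|I|}\ \mathrm E'\sum_{v\in V}\prod_{i\in I}v_i .
$$

Exchanging $\xi_j$ with $\xi_j'$ preserves the joint distribution and reflects $V$ in coordinate $j$. If $j\in I$, this negates $\sum_{v\in V}\prod_{i\in I}v_i$, which must therefore have mean zero. Only $I=\emptyset$ remains, so

$$
\mathrm EW=\mathrm E|V|\le N_{\mathcal F}(2m). \tag{4}
$$

Now fix the sample and any $\ell\in\mathcal F$. In the sum defining $W$, discard all the (positive) products except the one belonging to $\ell$. Since the $\xi_i'$ are independent,

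$$
W\ \ge\ \prod_{i=1}^m\big(1+t(P\ell-\ell(\xi_i))\big)\ \ge\ \exp\big(mt(P\ell-\hat P\ell)-mt^2\big), \tag{5}
$$

where the last step uses $1+u\ge e^{u-u^2}$ for $|u|\le\frac12$.¹ We may assume $\eta\le1$, as otherwise the event in (3) is empty. Take $t=\eta/2$. On that event $W\ge e^{m\eta^2/4}$, so (3) follows from (4) and Markov's inequality.

Finally, apply (3) to the losses $\ell(\mathbf z,y)=\mathbf 1[h(\mathbf z)\ne y]$. The labels only flip fixed coordinates of each pattern, so $N_{\mathcal F}=N_{\mathcal H}$. When $\eta$ is the square root in the theorem, (1) bounds the right side of (3) by $\delta/4$. ∎

The second theorem of [1] estimates the distance from unlabeled data, and for this it cites a further uniform convergence result. The inequality just proved is enough. We evaluate $\rho_{\mathcal H}$ on two samples by using their empirical distributions.

**Theorem 2** *In the setting of theorem 1, also draw unlabeled i.i.d. samples $\tilde{\mathcal U}_S,\tilde{\mathcal U}_T$, each of size $m'$, from $\tilde{\mathcal D}_S,\tilde{\mathcal D}_T$. With probability at least $1-\delta$, all $h\in\mathcal H$ satisfy*²

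$$
\epsilon_T(h)\le\hat\epsilon_S(h)+\sqrt{\frac4m\Big(d\log\frac{2em}{d}+\log\frac4\delta\Big)}+\lambda+\rho_{\mathcal H}(\tilde{\mathcal U}_S,\tilde{\mathcal U}_T)+4\sqrt{\frac{d\log(2m')+\log\frac4\delta}{m'}} .
$$

**Proof:** Taking $t=-\eta/2$ above shows that (3) also holds for $\hat P\ell-P\ell$. Fix an integer $k\ge1$ and a nonrandom $g\in\mathcal H$ with $\epsilon_S(g)+\epsilon_T(g)\le\lambda+1/k$. The class $\mathcal F=\{\mathbf 1[h\ne g]:h\in\mathcal H\}$ again has $N_{\mathcal F}=N_{\mathcal H}$. Every nonempty set of at most $d$ coordinates is the set of entries of a $d$-tuple, so (1) gives

$$
N_{\mathcal F}(2m')\le1+(2m')^d\le\tfrac32(2m')^d .
$$

Let $\eta'$ be half the last term of the theorem. By (3), the probability that some $\Pr_T[h\ne g]$ lies more than $\eta'$ above its empirical value is at most $3\delta/8$. The same bound holds for the probability that some $\Pr_S[h\ne g]$ lies more than $\eta'$ below its empirical value. Outside these two events, the middle term of (2) is at most $\rho_{\mathcal H}(\tilde{\mathcal U}_S,\tilde{\mathcal U}_T)+2\eta'$ for all $h$.

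The labeled sample contributes a failure probability of at most $\delta/4$, as before. Thus the event that some $h$ violates the stated bound by more than $1/k$ has probability at most $\delta$. These events increase with $k$, so their union also has probability at most $\delta$. ∎

## 4 The Printed Bound for Signed Linear Classifiers

Theorem 1 of [1] is our theorem 1 with $d_{\mathcal H}$ in place of $\rho_{\mathcal H}$. To see that it fails, let $\mathcal R$ be the identity on $\mathbb R^2$, and let $\mathcal H$ consist of the classifiers $\mathbf 1[\mathbf a\cdot\mathbf z>0]$ with $\mathbf a\ne0$, so that $d=2$. Let $\mathcal D_S$ be uniform on the part of the unit circle where $z_1z_2>0$, and let $\mathcal D_T$ be uniform on the part where $z_1z_2<0$. Both distributions are invariant under $\mathbf z\mapsto-\mathbf z$ and give no mass to lines. Every hypothesis therefore equals 1 with probability $\frac12$ in both domains, and $d_{\mathcal H}=0$.

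Take $f=\mathbf 1[z_1>0]$, so that $\lambda=0$, and take $h=\mathbf 1[z_2>0]$. Then $\hat\epsilon_S(h)=0$ and $\epsilon_T(h)=1$. For $m=100$ and $\delta=\frac12$, the printed bound is less than $0.73$, so it is violated with probability one. The example also refutes Theorem 2 of [1] for large $m$ and $m'$, because the empirical value of $d_{\mathcal H}$ tends to zero in probability by (3) and its reverse.

The same reasoning identifies all the distance terms that can be used.

**Theorem 3** *Fix $\mathcal R,\mathcal H,\mathcal D_S,\mathcal D_T$ and a number $c$. The conclusion of theorem 1, with $c$ in place of $\rho_{\mathcal H}$, holds for all $f$, all $m\ge d/2$, and all $\delta$ if and only if $c\ge\rho_{\mathcal H}(\tilde{\mathcal D}_S,\tilde{\mathcal D}_T)$.*

**Proof:** Sufficiency is theorem 1. If $c<\rho_{\mathcal H}$, choose $g,h\in\mathcal H$ with $\Pr_T[h\ne g]-\Pr_S[h\ne g]>c$, and let $f=g\circ\mathcal R$. Then $\lambda=0$ and $\epsilon_T(h)>\epsilon_S(h)+c$. Fix $\delta$ and let $m\to\infty$. The square root tends to zero and $\hat\epsilon_S(h)\to\epsilon_S(h)$ in probability, so the bound fails with probability tending to one. ∎

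Thus the printed theorem is valid for a given class, representation, and pair of domains exactly when $\rho_{\mathcal H}\le d_{\mathcal H}$, and in every such case it follows from theorem 1. This happens, for example, whenever $\mathcal H$ is closed under symmetric differences.

## 5 Discussion and Future Work

The classical route to an inequality like (3) goes back to [15]; see [7] for a recent refinement. It compares one-sample and two-sample tail probabilities by means of a binomial estimate. It then conditions on the pooled sample, shuffles it at random, and applies a Hoeffding or hypergeometric bound to each pattern.

The shortest earlier route we know uses exponential moments and convex symmetrization [14, section 2.3]. Portier [9] gives a self-contained version for relative deviations, and this is the argument closest to ours. The second sample, the sum over patterns, and Markov's inequality are common to both. The differences are these:

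| Step | Exponential-moment proof | Proof in section 3 |
|---|---|---|
| Introducing the second sample | Jensen's inequality | An identity, by independence |
| Using symmetry | Introduce $m$ random signs and condition on both samples | Exchange one pair |
| Taking the expectation | A sub-Gaussian estimate for each pattern | The identity $\mathrm EW=\mathrm E\lvert V\rvert$ |

The two analytic estimates in the middle column give way to the single deterministic inequality $1+u\ge e^{u-u^2}$. For sets that miss the sample entirely, [9] also computes an exact mean of one per pattern.

The discarded steps were a source of loss as well. The usual exponential-moment calculation yields the exponent $m\eta^2/2$, whereas the same $W$ as above gives

$$
\Pr\big[\exists\ell\in\mathcal F:\ P\ell-\hat P\ell>\eta\big]\le N_{\mathcal F}(2m)\exp\Big(-\frac{2m\eta^2}{(1+2\eta)^2}\Big). \tag{6}
$$

To prove this, take $t=4\eta/(1+2\eta)^2\le\frac12$. If $P\ell>\hat P\ell+\eta$, then (5) gives $W\ge\prod_i(1+u_i)$, where $u_i=t(\hat P\ell+\eta-\ell(\xi_i))\ge-t$. The $u_i$ have average $t\eta$ and average square at most $t^2(\eta^2+\frac14)$. For $u\ge-t$ we have $\log(1+u)\ge u-u^2/(2(1-t))$.¹ Hence

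$$
\frac1m\log W\ge t\eta-\frac{t^2(\eta^2+\frac14)}{2(1-t)}=\frac{t\eta}2,
$$

and Markov's inequality gives (6). As $\eta\to0$, this exponent is asymptotic to Hoeffding's $2m\eta^2$ for a single function. Earlier work approaches that exponent by enlarging the second sample [4, 5, 7]. Theorems 1 and 2 do not need this refinement.

Several other ingredients are borrowed. Products of linear factors are the wealth processes used in estimation by betting [16]. Factors of the form $1+t(\ell(\xi')-\ell(\xi))$ appear in the two-sample tests of Shekhar and Ramdas [12], where $\ell$ is chosen from past data, and Ramdas [10] studies their validity for exchangeable pairs. We are not aware of an earlier proof that sums these products over the patterns of a class and then averages out the second sample. Measuring disagreement against one fixed hypothesis appears in [6] and, in one-sided form, in [17]. That device is the reason theorem 2 keeps the $d$ of [1] in its last term, where [2, 3] have $2d$.

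Our proof uses the same $t$ for all hypotheses. It would be interesting to find an equally short argument in which $t$ adapts to the variance of each hypothesis.

## 6 Conclusions

The main bound of [1] is false with the distance $d_{\mathcal H}$. It is true, with its other terms unchanged, for the disagreement distance $\rho_{\mathcal H}$, and this is the smallest replacement that works for all labeling rules. A complete proof needs two triangle inequalities, a count of patterns, and Markov's inequality for one random variable whose mean is found by cancellation.

## Footnotes

¹ For $0<s<1$, the function $\log(1+u)-u+u^2/(2(1-s))$ vanishes at $0$. Its derivative is $u(u+s)/((1+u)(1-s))$, which has the sign of $u$ for $u>-s$. The function is therefore nonnegative for $u\ge-s$. We use $s=\frac12$ in (5) and $s=t$ in (6).

² Theorem 2 of [1] prints the factor $4/m$ outside the first square root. We treat this as a misprint, since the term is carried over from Theorem 1 of that paper, and since the training error of even one hypothesis can fluctuate on the scale $m^{-1/2}$.
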